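\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bits}{\{0,1\}}
\newcommand{\poly}{\mathrm{poly}}

\title{Deep Extensions of Arbitrary Strings in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a polynomial time bound $t$ and a constant $d$. We give a deterministic polynomial-time algorithm that appends $O(\log n)$ bits to a string of length $n$ so that, for \emph{every} sufficiently long string, the $t$-bounded Kolmogorov complexity of the result exceeds its plain complexity by $d\log n$. (Complexities are conditional on the length.) More generally, $\ell$ bits computed in time polynomial in $n$, $t$ and $2^\ell$ make the $t$-bounded complexity at least the plain complexity of the original string plus $\ell$, up to a logarithmic loss, as $\ell$ coin flips would. The exponential dependence on $\ell$ is necessary for black-box constructions. We also show that, for a larger polynomial $T$, a constant fraction of the strings that are $T$-bounded compressible to $n-d\log n$ bits are $t$-bounded incompressible below $n-3$. Finally, there are infinite sequences of linear complexity on which the $t$-bounded and $T$-bounded complexities differ by $d\log n$ at all sufficiently large lengths. No unproven assumption is used.
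\end{abstract}

\section{Introduction}

A string may have a short description and still have no short description that can be decoded quickly. Fix a universal machine $U$. The \emph{Kolmogorov complexity} $C(x|y)$ is the least length of a program $p$ with $U(p,y)=x$. The \emph{time-bounded complexity} $C^t(x|y)$ counts only programs that finish within $t$ steps, or within $t(|x|)$ steps if $t$ is a function. The difference $C^t(x|y)-C(x|y)$ is the \emph{computational depth} of $x$ given $y$ \cite{AFMV}. For background see \cite{LV}.

The usual way to make a deep string is to run all short programs and choose a string that none of them prints. This takes time exponential in the complexity to be reached. Beyond logarithmic complexity, the short descriptions obtained in this way cannot feasibly be decoded. We ask whether depth can be produced in polynomial time at every level of complexity, and how common it is among strings that do have feasible short descriptions.

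\subsection{Related Work}

Barzdins \cite{Ba} constructed a recursively enumerable set whose initial segments have logarithmic complexity, but linear complexity under every recursive time bound. Daylight, Koolen and Vit\'anyi \cite{DKV} asked how frequent such behavior is. For every total recursive $t$ and positive integers $k_0,k_1$, they showed that a constant fraction of the $n$-bit strings with $C(x|n)\le k_0\log n$ have $C^t(x|n)\ge n-k_1$. They also built continuum many sequences whose initial segments have logarithmic complexity and $t$-bounded complexity at least $n/4-\log n$. Their short programs take exponential time, as does the related construction of deep strings in \cite{AFMV}. Longpr\'e's time hierarchy \cite{Lo} likewise pays a factor $2^k$ in time to escape the programs of length $k$. Whether that factor is needed to obtain even one string is the subject of Talebanfard's thesis \cite{Ta}.

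Bennett's slow growth law \cite{Be} says that a fast computation cannot add much depth to its input; for polynomial-time versions see \cite{DM}. Our main result goes in the opposite direction: one somewhat slower computation has a deep output on all inputs.

There is an obvious attempt at such a computation. Given $z$, exhaustive search finds in time $\poly(|z|,t,2^\ell)$ a string $w$ of length $\ell$ with $C^t(w|z)\ge\ell$. (Functions whose values have high complexity given the argument are also used in \cite{BG}.) To infer that $zw$ has time-bounded complexity about $C(z)+\ell$, one would appeal to symmetry of information. But its polynomial-time version is false if one-way functions exist \cite{LM}. A program for $zw$ may produce $z$ and $w$ together, and an algorithm that holds $z$ has no evident way to find such programs.

The closest earlier technique comes from range avoidance, the problem of finding a string outside the range of a length-increasing map. Building on Je\v{r}\'abek \cite{Je}, Korten \cite{Ko}, and Chen, Hirahara and Ren \cite{CHR}, Li \cite{Li} showed how to choose between two claimed solutions by descending a tree of pointers. Korten and Pitassi \cite{KP} reduced the problem to finding the extreme element of a linear order. We borrow the tree, the diagonalization at its leaves, and the comparison by descent. What we add is an order in which \emph{every} input of the map, extended by two computed bits, outranks its own image. This permits counting arguments in all upper segments of the order. Our use of dispersers to reach all strings of a given complexity follows \cite{BMVZ,Te}.

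\subsection{Present Results}

\begin{theorem}\label{main}
{\rm (i)} There are a constant $c$ and a deterministic algorithm with the following property. Given strings $z,y$ with $|z|=n$ and positive integers $\ell,t$, it outputs in time $\poly(n,|y|,t,2^\ell)$ a string $w$ of length $\ell$ such that
\[
C^t(zw|y)\ \ge\ \kappa+\ell-c\log(\ell+|n-\kappa|+2),
\qquad\text{where }\kappa=C(z|y,n,\ell,t)
\]
{\rm (}Section~\ref{sec:every}{\rm )}.

{\rm (ii)} Let $t(n)\ge n$ be time-constructible, and let $m(n)\le n-3$ be an integer computable in time polynomial in $n$. There are constants $c,\gamma>0$ such that, whenever $c\le k\le m(n)$, at least $\gamma2^k$ strings $x$ of length $n$ satisfy
\[
C^T(x|n)\le k\quad\text{and}\quad C^t(x|n)\ge m(n),
\qquad\text{where }T=\bigl(2^{m(n)-k}\,t(n)\bigr)^c
\]
{\rm (}Section~\ref{sec:fraction}{\rm )}.

{\rm (iii)} Let $t$ be a polynomial, $d$ a positive constant, and $\alpha$ a rational number with $0<\alpha<\frac12$. There are a polynomial $T$, a function $k(n)=\alpha n+O(\log n)$, and an injective map $\zeta\mapsto\omega$ of infinite sequences, such that $\omega_{1:n}$ is computable from $n$ and $\zeta_{1:k(n)}$ in time polynomial in $n$, with the following properties. For every $\zeta$ and all sufficiently large $n$,
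\[
C^t(\omega_{1:n}|n)\ge C(\omega_{1:n}|n)+d\log n .
\]
For almost every $\zeta$ in the uniform measure and all sufficiently large $n$,
\[
C^T(\omega_{1:n}|n)\le k(n)+O(1)\quad\text{and}\quad C^t(\omega_{1:n}|n)\ge k(n)+d\log n
\]
{\rm (}Section~\ref{sec:infinite}{\rm )}.
\end{theorem}

Item (i) is the main result. The string $w$ contains no new information. Yet to a decoder limited to $t$ steps it is worth nearly $\ell$ random bits on top of the plain complexity of $z$, whatever $z$ is. For logarithmic $\ell$ this gives an injective polynomial-time map all of whose long values are deep. The same map stretches almost all strings to longer ones that are nearly $t$-bounded incompressible (Corollary~\ref{cor:poly}).

In item (ii), fewer than $2^{k+1}$ strings have $C(x|n)\le k$, so the strings counted are a constant fraction of them. Taking $m(n)=n-3$ and $k=\lfloor k_0\log n\rfloor$ gives the finite result of \cite{DKV} for $k_1\ge3$. If $t$ is a polynomial and $m(n)-k=O(\log n)$, then $T$ is a polynomial too, however large $k$ is. With $m(n)=n-3$ and $m(n)-k$ constant, we find that a constant fraction of \emph{all} strings gain any prescribed constant number of bits from a polynomial increase in time.

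The gaps that we obtain in polynomial time are logarithmic, whereas those of \cite{DKV} are linear. Lemma~\ref{lem:opt} shows that this is unavoidable when $U$ is used as a black box.

Section~\ref{sec:prelim} fixes notation and prepares a disperser. Section~\ref{sec:order} constructs the order. Sections~\ref{sec:finite} and~\ref{sec:infinite} treat strings and sequences, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary. We write $|x|$ for the length of a string, $|S|$ for the size of a set, and $x_{1:n}$ for the first $n$ bits of $x$. We make the usual assumption on $U$: the programs of any fixed machine translate into programs for $U$ at the cost of a constant number of bits and a polynomial slowdown. A minimum over no programs is $\infty$.

An \emph{address} of length $m$ is a string $a\in\bits^m$. It stands for the program $\bar a$ that remains when its leading zeros and its first $1$ are deleted; $\bar a$ is empty if $a=0^m$. Every program shorter than $m$ has an address of length $m$. For a set-valued map $\Gamma$ we write $\Gamma(S)=\bigcup_{a\in S}\Gamma(a)$ and $\Gamma^{-1}(u)=\{a:u\in\Gamma(a)\}$.

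We use two published constructions.

\medskip\noindent
{\bf Dispersers} \cite{TUZ}. For every constant $\varepsilon>0$ and all $b$ and $K\le2^b$, there is a bipartite graph with left side $\bits^b$, left degree $\poly(b)$, and right side of size $\Omega(K/b^3)$, in which every $K$ left vertices are adjacent to all but an $\varepsilon$-fraction of the right side. Neighbors are computable in time $\poly(b)$.

Take $\varepsilon=1/64$. If the right side has at least $2^j$ vertices, reducing them modulo $2^j$ at most doubles the fraction missed. So there is a positive integer $c_1$, and for all $0\le j\le b$ a polynomial-time map $E_{b,j}$ from $\bits^b$ to subsets of $\bits^j$, such that $|E_{b,j}(s)|\le(b+2)^{c_1}$ and
\begin{equation}\label{eq:disp}
|S|\ge(b+2)^{c_1}2^j\quad\Longrightarrow\quad|E_{b,j}(S)|\ge\tfrac{31}{32}\,2^j .
\end{equation}

\noindent
{\bf Expanders} (Margulis, Gabber and Galil; see \cite[Section 8]{HLW}). The eight permutations sending $(x,y)\in\mathbb Z_q^2$ to $(x\pm2y,y)$, $(x\pm(2y+1),y)$, $(x,y\pm2x)$ and $(x,y\pm(2x+1))$ define a symmetric random walk. Its nontrivial eigenvalues have absolute value at most $\lambda=5\sqrt2/8$. Note that $\lambda^6<1/2$.

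\medskip
We need a disperser whose losses depend only on the number of bits dropped, and which can be evaluated backwards. The construction adapts the extractors for high min-entropy of \cite{GW,RVW}.

\begin{lemma}\label{lem:disp}
There is an integer $c_2\ge2$, and for all $0\le r\le m$ a map $\Gamma=\Gamma_{m,r}$ from $\bits^m$ to subsets of $\bits^r$, such that the following hold with $e=m-r$ and $Q=(e+2)^{c_2}$.

{\rm (i)} $\Gamma(a)$ has at most $Q$ elements and is computable in time $\poly(m)$.

{\rm (ii)} If $|S|\ge Q2^r$, then $|\Gamma(S)|\ge\frac34\,2^r$.

{\rm (iii)} $\Gamma^{-1}(u)$ has $2^{O(e+1)}$ elements and can be listed in time $2^{O(e)}\poly(m)$.
\end{lemma}

\begin{proof}
Choose $b\in\{10e+54,10e+55\}$ with $m-b$ even, and put $B=(b+2)^{c_1}$. Fix $c_2$ so that $Q\ge16(b+1)B^2$ for all $e$. If $m\le b$, take $\Gamma=E_{m,r}$ and invert it by exhaustive search.

Otherwise identify $X=\bits^{m-b}$ with $\mathbb Z_q^2$, where $q=2^{(m-b)/2}$. A string $u$ selects $\lfloor|u|/3\rfloor$ of the eight permutations, one for each triple of bits. Let $\pi_u$ be their composition. For $x\in X$ and $s\in\bits^b$ define
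\[
\Gamma(xs)=\{\pi_u(x)\,v:\ b-e\le j\le b,\ u\in E_{b,j}(s),\ v\in E_{j,b-e}(u)\}.
\]
This set has at most $(e+1)B^2$ elements, which gives (i). To list the preimages of $x'v$, try all $s$, $j$ and $u\in E_{b,j}(s)$, and output $\pi_u^{-1}(x')s$ whenever $v\in E_{j,b-e}(u)$. This gives (iii).

For (ii), put $S_x=\{s:xs\in S\}$ and group the $x$ with $S_x\ne\emptyset$ by the value $i=\lfloor\log|S_x|\rfloor$. Some group $X'$ accounts for at least $|S|/(b+1)$ elements of $S$. Let $i$ be its value and $\rho=|X'|/|X|$. Since $2^r=|X|2^{b-e}$, we have $\rho2^i\ge8B^22^{b-e}$. With $j=i-\lceil\log B\rceil$ it follows that
\[
|S_x|\ge B2^j\ \text{ for }x\in X',\qquad \rho2^j\ge4B2^{b-e}.
\]
In particular, $b-e\le j\le b$ and $\rho\ge2^{-e}$.

Say that a pair $(x,u)\in X'\times\bits^j$ \emph{ends} at $\pi_u(x)$, and that it is \emph{good} if $u\in E_{b,j}(S_x)$. The number of pairs ending at $x'$, divided by $2^j$, is the probability that a walk of $\lfloor j/3\rfloor\ge3(e+6)$ steps from $x'$ finishes in $X'$. For uniform $x'$, this probability has mean $\rho$ and variance at most
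\[
\lambda^{6(e+6)}\rho\le2^{-e-6}\rho\le\rho^2/64 .
\]
By Chebyshev's inequality, all but $1/16$ of the points $x'$ are the end of at least $\rho2^j/2$ pairs. By (\ref{eq:disp}), at most $\rho2^j|X|/32$ pairs are not good. So all but $1/8$ of the points are the end of at most $\rho2^j/4$ such pairs.

Hence at least $13/16$ of the points $x'$ are the end of at least $\rho2^j/4\ge B2^{b-e}$ good pairs. Pairs with the same end have different strings $u$. By (\ref{eq:disp}) for $E_{j,b-e}$, each of these points has $x'v\in\Gamma(S)$ for at least $31/32$ of the strings $v$. Finally, $\frac{13}{16}\cdot\frac{31}{32}>\frac34$.
\end{proof}

\section{Ranking the Outputs of a Decoder}\label{sec:order}

On the natural numbers it is easy to beat the output of a program: add one. Among strings of a fixed length this fails at the last string. We show that every length-increasing map admits a feasible order in which it never fails. Throughout this section $N\ge1$ and $V=\bits^N$. The algorithms are uniform in $N$.

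\begin{lemma}\label{lem:long}
Let $\sigma=N^2+N+1$ and $R=\bits^\sigma$. For every map $G:V\to R$ there are a linear order $\prec^*$ on $R$ and a map $g:V\to R$ such that $G(v)\prec^*g(v)$ for all $v$. Both $\prec^*$ and $g$ are computable in time $\poly(N)$ with oracle $G$.
\end{lemma}

\begin{proof}
Read $x\in R$ as a \emph{position} in $V$, a \emph{bit} $\beta(x)$, and \emph{pointers} $p_1(x),\dots,p_N(x)\in V$. For $1\le h\le N$ and $e\in\bits$ put
\[
x[h,e]=\begin{cases}x&\text{if the $h$th bit of the position of $x$ is $e$,}\\ G(p_h(x))&\text{otherwise.}\end{cases}
\]
Thus $x$ describes a binary tree of depth $N$, in which $x[h,0]$ and $x[h,1]$ are the children at level $h$. For $v=v_1\dots v_N\in V$, the \emph{path of} $v$ is the sequence
\[
x_0=G(v),\qquad x_h=x_{h-1}[h,v_h]\quad(1\le h\le N).
\]
Define the diagonal bit $\Delta(v)=1-\beta(x_N)$.

We define a linear order $\prec_u$ on $R$ for each string $u$ with $|u|\le N$, by downward induction on $|u|$. If $|u|=N$, the strings with $\beta(x)\ne\Delta(u)$ precede those with $\beta(x)=\Delta(u)$, and each class is ordered lexicographically. If $|u|=h-1<N$, compare the triples
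\[
\bigl(x[h,0],\ x[h,1],\ x\bigr)
\]
at the first component in which they differ. Use $\prec_{u0}$ for the first component, $\prec_{u1}$ for the second, and the lexicographic order for the third. Distinct strings have distinct triples, so $\prec_u$ is a linear order. Let $\prec^*$ be the order for the empty string $u$. The first differing component is found by testing strings for equality. A comparison therefore makes at most one recursive call per level and evaluates $\Delta$ at most once, which takes time $\poly(N)$.

Now follow the path of $v$. We know a $G$-preimage of $x_0$. Given a preimage of $x_{h-1}$, we know one of each child, since a child is either $x_{h-1}$ itself or $G(p_h(x_{h-1}))$. So we can compute a string $y=g(v)$ with position $v$, bit $\Delta(v)$, and pointers such that
\[
G(p_h(y))=x_{h-1}[h,1-v_h]\qquad(1\le h\le N).
\]
We claim that $x_h\prec_{v_{1:h}}y$ for $h=N,N-1,\dots,0$. For $h=N$ this holds because $\beta(x_N)\ne\Delta(v)=\beta(y)$. Suppose it holds for $h\ge1$. At level $h$, the strings $x_{h-1}$ and $y$ have the same child on side $1-v_h$. On side $v_h$ their children are $x_h$ and $y$. Hence their triples first differ on side $v_h$, and $x_{h-1}\prec_{v_{1:h-1}}y$. The case $h=0$ is the lemma.
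\end{proof}

The string $g(v)$ is much longer than $v$. We remove this defect by spelling it out one bit at a time.

\begin{lemma}\label{lem:order}
For every map $P:\bits^N\to\bits^{N+2}$ there are a linear order $\prec$ on $\bits^{N+2}$ and a map $\tau:\bits^N\to\bits^2$ such that
\[
P(v)\prec v\,\tau(v)\qquad\text{for all }v\in\bits^N .
\]
Both $\prec$ and $\tau$ are computable in time $\poly(N)$ with oracle $P$.
\end{lemma}

\begin{proof}
Read $x\in\bits^{N+2}$ as a \emph{body} $v\in V$, followed by a \emph{flag} bit and a \emph{data} bit. The \emph{predecessor} of $x$ is $P(v)$. The \emph{chain of length $i$ ending in} $x$ is the sequence $x_1,\dots,x_i$ in which $x_i=x$ and $x_{j-1}$ is the predecessor of $x_j$. Let $G(v)\in R$ consist of the data bits of the chain of length $\sigma$ ending in $P(v)$. Take $\prec^*$ and $g$ from Lemma~\ref{lem:long} for this $G$.

Call $x$ \emph{valid}, with \emph{stage} $i\in\{1,\dots,\sigma\}$ and \emph{target} $y\in R$, if the chain $x_1,\dots,x_i$ ending in $x$ has these three properties:
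\begin{itemize}
\item its flags are $1,0,\dots,0$;
\item $y$ is the value of $g$ at the body of $x_1$;
\item its data bits are $y_{1:i}$.
\end{itemize}
The stage and target are unique, because $x_1$ is the first string with flag $1$ that is met going backwards. Validity, stage and target are computable in time $\poly(N)$. Let $\prec$ put the invalid strings first. It orders the valid strings by their targets under $\prec^*$, and then by increasing stage. All remaining ties are broken lexicographically.

If $P(v)$ is valid with stage $i<\sigma$ and target $y$, let $\tau(v)$ be the flag $0$ followed by bit $i+1$ of $y$. Then $v\tau(v)$ is valid with the same target and stage $i+1$, so it comes after $P(v)$.

Otherwise, let $\tau(v)$ be the flag $1$ followed by the first bit of $g(v)$. Then $v\tau(v)$ is valid with stage $1$ and target $g(v)$. If $P(v)$ is invalid, we are done. If $P(v)$ is valid with stage $\sigma$, then its target is $G(v)$, and $G(v)\prec^*g(v)$.
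\end{proof}

\section{Finite Strings}\label{sec:finite}

\subsection{Extending Every String}\label{sec:every}

The idea is to let $z$ select a list of programs, and to extend $z$ to a string that outranks the outputs of all of them. For all but a few $z$, the list includes one of the top-ranked programs. The extension can then be printed only by a top-ranked program, and there are few of those.

We first treat an arbitrary \emph{decoder}, by which we mean a total map $D:\bits^*\to\bits^{n+\ell}$. For $0\le r\le n$ put
\[
h_r=n-r+\ell+2,\qquad q_r=c_2\lceil\log h_r\rceil,\qquad m_r=r+\ell-3q_r-5 .
\]

\begin{lemma}\label{lem:box}
Let $\ell\ge3$. For every decoder $D$ there is a map $f:\bits^n\to\bits^\ell$ with the following properties.

{\rm (i)} $zf(z)\ne D(p)$ for all $z$ and all $p$ with $|p|<\ell-3$.

{\rm (ii)} For every $0\le r\le n$, fewer than $2^{r+q_r+1}$ strings $z$ have $zf(z)=D(p)$ for some $p$ with $|p|<m_r$.

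A single deterministic algorithm computes $f(z)$ from $z$ and $\ell$ in time $\poly(n,2^\ell)$, making $2^\ell\poly(n+\ell)$ calls to $D$.
\end{lemma}

\begin{proof}
Call $r$ \emph{active} if $m_r\ge r+q_r$. For inactive $r$, item (ii) holds for any $f$ by counting programs. For active $r$, both $n-r+2$ and $m_r-r+2$ are at most $h_r$. So the quantity $Q$ of Lemma~\ref{lem:disp} is at most $2^{q_r}$ for both $\Gamma_{n,r}$ and $\Gamma_{m_r,r}$. Call $u\in\bits^r$ \emph{light} if
\[
|\Gamma_{m_r,r}^{-1}(u)|\le2^{m_r-r+q_r+2}.
\]
These sizes sum to at most $2^{m_r+q_r}$, so at least $3/4$ of the strings $u$ are light. Let $L_r(z)$ be the union of the sets $\Gamma_{m_r,r}^{-1}(u)$ over the light $u\in\Gamma_{n,r}(z)$. Then
\begin{equation}\label{eq:list}
|L_r(z)|\le2^{m_r-r+2q_r+2}=2^{\ell-3-q_r}\le2^{\ell-3}/h_r^2 .
\end{equation}

The \emph{list of} $z$ consists of all programs shorter than $\ell-3$, together with the programs $\bar a$ for $a\in L_r(z)$ and $r$ active. The numbers $h_r$ are distinct and at least $2$, so by (\ref{eq:list}) the list has fewer than $2^{\ell-2}$ entries. Pad it with copies of the empty program and index it as $p(z,j)$, for $j\in\bits^{\ell-2}$. Since $m_r-r\le\ell$, Lemma~\ref{lem:disp} computes the list in time $\poly(n,2^\ell)$, with no call to $D$. Define
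\[
P(zj)=D(p(z,j)),
\]
and let $\prec$ and $\tau$ be given by Lemma~\ref{lem:order} with $N=n+\ell-2$.

\medskip
{\bf Algorithm} $\mathcal A(z,\ell)$

{\bf Step 1.} With $2^{\ell-2}-1$ comparisons, find the first $j\in\bits^{\ell-2}$ for which $P(zj)$ is greatest under $\prec$.

{\bf Step 2.} Output $f(z)=j\,\tau(zj)$. {\bf End of Algorithm}

\medskip
The bounds on time and calls follow from Lemma~\ref{lem:order}, which also gives
\begin{equation}\label{eq:beats}
D(p)\prec zf(z)\qquad\text{for every $p$ on the list of $z$.}
\end{equation}
This proves (i).

For (ii), fix an active $r$. Sort the addresses $a\in\bits^{m_r}$ by $D(\bar a)$ under $\prec$, breaking ties arbitrarily. Let $S$ consist of the $2^{r+q_r}$ greatest addresses, and let $Z=\{z:L_r(z)\cap S=\emptyset\}$.

Suppose that $|Z|\ge2^{r+q_r}$. Then each of $\Gamma_{n,r}(Z)$, $\Gamma_{m_r,r}(S)$ and the set of light strings contains at least $3/4$ of $\bits^r$. So they have a common element. This yields $z\in Z$ and $a\in S$ with $a\in L_r(z)$, a contradiction. Hence $|Z|<2^{r+q_r}$.

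Now let $z\notin Z$, and suppose $zf(z)=D(\bar a)$ with $a\in\bits^{m_r}$. There is an address $a'\in L_r(z)\cap S$, and (\ref{eq:beats}) gives $D(\bar a')\prec D(\bar a)$. Therefore $a\in S$. As $a$ determines $z$, there are at most $|S|$ such strings $z$. Adding $|Z|$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}{\rm (i)}]
Any program for $zw$, together with $n$ and $y$, describes $z$. So $C^t(zw|y)\ge\kappa-O(1)$ for every $w$, which settles $\ell<3$.

Let $\ell\ge3$. Define $D(p)=U(p,y)$ if this computation halts within $t$ steps with an output of length $n+\ell$, and $D(p)=0^{n+\ell}$ otherwise. Output $w=f(z)$, with $f$ from Lemma~\ref{lem:box}. The running time is as claimed.

Let $Z_r$ be the set of $z\in\bits^n$ with $C^t(zf(z)|y)<m_r$. It has fewer than $2^{r+q_r+1}$ elements and can be listed given $y,n,\ell,t$ and $h_r$. A member is described by a self-delimiting code for $h_r$ followed by its index. Hence, for an absolute constant $c_3$,
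\begin{equation}\label{eq:simple}
z\in Z_r\quad\Longrightarrow\quad C(z|y,n,\ell,t)\le r+c_3\log h_r .
\end{equation}
Fix $c_4>c_3(1+\log(c_4+2))$. For the given $z$ put
\[
h=\ell+|n-\kappa|+2,\qquad r=\min(n,\kappa)-\lceil c_4\log h\rceil .
\]
Since $\kappa\le n+O(1)$, we have $r=\kappa-O(\log h)$.

If $r\ge0$, then $h_r\le h+\lceil c_4\log h\rceil\le(c_4+2)h$. Thus $c_3\log h_r<c_4\log h$, and so $r+c_3\log h_r<\kappa$. By (\ref{eq:simple}), $z\notin Z_r$. This means that
\[
C^t(zw|y)\ge m_r=\kappa+\ell-O(\log h).
\]
If $r<0$, then $\kappa=O(\log h)$, and the bound $C^t(zw|y)\ge\ell-3$ from Lemma~\ref{lem:box}(i) suffices. All the constants are absolute.
\end{proof}

\begin{corollary}\label{cor:poly}
There is an absolute constant $c'$ with the following property. For every polynomial $t$ and positive integer $d$, there is a polynomial-time map $F$ that extends each string $z$ of length $n\ge2$ to a string of length $n'=n+d\lceil\log n\rceil$, such that for all sufficiently large $n$:

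{\rm (i)} Every $z$ satisfies $C^t(F(z)|n')\ge C(F(z)|n')+(d-c')\log n$.

{\rm (ii)} All but a fraction $1/\log n$ of the $z$ satisfy $C^t(F(z)|n')\ge n'-O(\log\log n)$. Every $z$ satisfies $C^T(F(z)|n')\le n+O(1)$, for a fixed polynomial $T$.

{\rm (iii)} For every random variable $Z$ on $\bits^n$, with Shannon entropy $H(Z)$, the expectation of $C^t(F(Z)|n')$ is at least $H(Z)+(d-c')\log n$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main}(i) with $\ell=d\lceil\log n\rceil$, $y=n'$ and time bound $t(n')$. All these parameters are computable from $n'$, so $\kappa=C(F(z)|n')\pm O(1)$. For large $n$ we have $\ell+|n-\kappa|+2\le2n$, which gives (i).

All but a fraction $1/\log n$ of the strings have $\kappa\ge n-\lceil\log\log n\rceil$. For them the loss is $O(\log\log n)$. Since $z$ itself describes $F(z)$ in polynomial time, (ii) follows.

For (iii), let $p$ be the first shortest program for $F(Z)$ given $n'$. It determines $Z$, so
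\[
H(Z)\le H(|p|)+\mathbb E|p|\le\log(n+O(1))+\mathbb E|p| .
\]
Now apply (i) and enlarge $c'$.
\end{proof}

The random variable in item (iii) need not be samplable, or even computable. One map $F$ preserves the entropy of every source and makes the entropy bound unattainable for $U$ in time $t$.

For at least half of the strings $z$, Lemma~\ref{lem:box} rules out all programs shorter than $n+\ell-O(\log\ell)$. To see this, take $r=n-\lceil c\log\ell\rceil$ with a large constant $c$, or use item (i) of that lemma if this number is negative. The next lemma shows that the number of calls made to $D$ is optimal up to a factor $\poly(n+\ell)$.

\begin{lemma}\label{lem:opt}
Suppose that a deterministic algorithm computes $f^D:\bits^n\to\bits^\ell$ with fewer than $2^j$ calls to the decoder $D$ on each input. Then there is a decoder $D$ such that every string $zf^D(z)$ equals $D(p)$ for some $p$ of length $n+j$.
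\end{lemma}

\begin{proof}
Start with $D$ undefined and run the algorithm on each $z$ in turn. Whenever it asks for an undefined value, set that value to $0^{n+\ell}$. When it outputs $w$, choose a program $p$ of length $n+j$ at which $D$ is still undefined, and set $D(p)=zw$. Each $z$ defines at most $2^j$ values, so such a $p$ is always available. No value is ever changed. Complete $D$ arbitrarily.
\end{proof}

Removing the exponential dependence on $\ell$ by other means would prove circuit lower bounds. An algorithm for Theorem~\ref{main}(i) running in time $\poly(n,|y|,t,\ell)$ could be applied with empty $z$ and $y$, with $\ell=2^k$, and with $t$ a suitable power of $\ell$. It would print, in time $2^{O(k)}$, the truth table of a function requiring circuits of size $2^{\Omega(k)}$.

\subsection{A Constant Fraction}\label{sec:fraction}

Theorem~\ref{main}(ii) allows no logarithmic loss. To prove it, we give short names directly to the top-ranked programs.

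\begin{lemma}\label{lem:names}
There is a constant $c_5$ with the following property. For all $0\le k\le m$ and every linear order on $\bits^m$, there is a partial map $\nu$ from $\bits^{k+c_5}$ to $\bits^m$ whose range contains at least $3/4$ of the $2^k$ greatest strings. Given $k$, $m$ and an oracle for the order, one can evaluate $\nu$, or find that it is undefined, in time $2^{O(m-k)}\poly(m)$.
\end{lemma}

\begin{proof}
Let $S$ be the set of the $2^k$ greatest strings. We shorten names in rounds. Before each round we have an injective partial map $\nu$ from $\bits^{k+d}$ to $\bits^m$, and we call $a$ the \emph{name} of $\nu(a)$. Initially $\nu$ is the identity and $d=m-k$. Put
\[
q=\lceil\log(d(2d+2)^{c_2})\rceil ,
\]
and choose an integer $c_5\ge8$ such that $q+1\le d/2$ whenever $d>c_5$. When $d\le c_5$, pad the names and stop.

Let $d>c_5$. If $k\le d$, list the at most $2^{2d}$ values of $\nu$, give the $2^k$ greatest of them names of length $k$, and stop after padding. No member of $S$ loses its name.

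If $k>d$, put $r=k-q$ and $\Gamma=\Gamma_{k+d,r}$. The quantity $Q$ of Lemma~\ref{lem:disp} is at most $(2d+2)^{c_2}\le2^q/d$. For $u\in\bits^r$, let \emph{bucket} $u$ consist of the names in $\Gamma^{-1}(u)$, sorted by decreasing value of $\nu$. The bucket \emph{keeps} its first $2^{2q+1}$ names, or all of them if there are fewer. Define $\nu'(u,i)=\nu(a)$ if $a$ is the $i$th name kept by $u$ and no lexicographically earlier bucket keeps $a$. Leave $\nu'$ undefined otherwise. It is injective, and its names have length $k+d'$, where $d'=q+1\le d/2$.

Let $A$ be the set of names of members of $S$ that no bucket keeps. Every bucket in $\Gamma(A)$ contains more than $2^{2q+1}$ names of members of $S$, because those names come first. All buckets together contain at most $2^kQ\le2^{r+2q}$ such names, counted with multiplicity. Thus $|\Gamma(A)|\le2^r/2$, and Lemma~\ref{lem:disp}(ii) gives
\[
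|A|<Q2^r\le2^k/d .
\]
The values of $d$ exceed $8$ and at least halve in each round. So the total fraction of $S$ that is lost is at most $\frac18+\frac1{16}+\dots=\frac14$.

To evaluate $\nu'(u,i)$, we sort bucket $u$ and then the at most $Q$ buckets in $\Gamma(a)$. By Lemma~\ref{lem:disp}(iii), this takes $2^{O(d)}$ evaluations of $\nu$ and $2^{O(d)}\poly(m)$ further steps. The same bound holds for a last round with $k\le d$. The values of $d$ sum to at most $2(m-k)$, which gives the time bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}{\rm (ii)}]
Write $m=m(n)$. For $a\in\bits^m$, let $D(a)$ be the first $m+3$ bits of $U(\bar a,n)$ if this computation halts within $t(n)$ steps with an output of length $n$. Otherwise let $D(a)=0^{m+3}$. Apply Lemma~\ref{lem:order} with $N=m+1$ to
\[
P(a\beta)=D(a)\qquad(a\in\bits^m,\ \beta\in\bits).
\]
Order the addresses by $D(a)$ under $\prec$, breaking ties lexicographically. For $0\le k'\le m$, let $S$ consist of the $2^{k'}$ greatest addresses, and let $\nu$ be given by Lemma~\ref{lem:names} for $k'$.

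Consider the strings $a\beta\,\tau(a\beta)$, where $\beta\in\bits$ and $a$ lies both in $S$ and in the range of $\nu$. They are distinct, so there are at least $\frac32\,2^{k'}$ of them. If one of them equals $D(a')$, then $D(a)\prec D(a')$, and hence $a'\in S$. So at most $2^{k'}$ of them are values of $D$, and at least $2^{k'-1}$ are not. Pad the latter with zeros to length $n$. Each resulting string $x$ has $C^t(x|n)\ge m$.

A fixed machine prints $x$ from $n$, the bit $\beta$ and the name of $a$. It reads $k'$ off the length of the name, and it runs in time $2^{O(m-k')}\poly(t(n))$. Thus $x$ has a $U$-program of length at most $k'+c_6$, for a constant $c_6$, whose running time has a bound of the same form. Take $k'=k-c_6$ and $\gamma=2^{-c_6-1}$, and choose $c\ge c_6$ large enough to cover the time bound.
\end{proof}

\section{From Finite Strings to Infinite Sequences}\label{sec:infinite}

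Theorem~\ref{main}(i) has no exceptional strings. We can therefore apply it repeatedly along an arbitrary sequence. The applications are spaced logarithmically, so that the depth gained from one lasts until the next.

\begin{proof}[Proof of Theorem~\ref{main}{\rm (iii)}]
Write $\alpha=\mu_0/(\mu_0+\mu_1)$ with integers $\mu_1>\mu_0\ge1$. Let $c$ be the constant of item (i), and fix an integer $A>2(d+c+5)$. For $i\ge1$ put
\[
s_i=A\lceil\log(i+1)\rceil,\qquad k_i=\mu_0(s_1+\dots+s_i),\qquad n_i=k_i/\alpha ,
\]
and let $k_0=n_0=0$. For $n_i\le n<n_{i+1}$ define $k(n)=k_{i+1}$. Then $k(n)=\alpha n+O(\log n)$.

Cut $\zeta$ into blocks $u_1,u_2,\dots$ with $|u_i|=\mu_0s_i$, and write $z_i=u_1\dots u_i$. We will set
\[
\omega=u_1w_1u_2w_2\dots,\qquad|w_i|=\mu_1s_i ,
\]
so that $w_i$ ends at position $n_i$. This map is injective.

Let $i\ge1$ and $n_i\le n<n_{i+1}$. Suppose that a program $p$ with $|p|\le2n$ prints $\omega_{1:n}$ from $n$ within $t(n)$ steps. Add to $p$ a self-delimiting code for $n$ and instructions to delete the unwanted blocks. The result has length $|p|+2\log n+O(1)$ and prints $z_iw_i$ without auxiliary input. Since $n_{i+1}=O(n_i)$, it runs within $t'(n_i)$ steps for some polynomial $t'$. This polynomial depends on $t$ and on the block lengths, but not on the contents of the blocks.

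Now define $w_i$ as the output of the algorithm of item (i) on $z=z_i$, empty $y$, $\ell=\mu_1s_i$ and time bound $t'(n_i)$. Because $s_i=O(\log(i+1))$, the prefix $\omega_{1:n}$ is computable from $n$ and $\zeta_{1:k(n)}$ in polynomial time. So, for a polynomial $T$,
\begin{equation}\label{eq:upper}
C^T(\omega_{1:n}|n)\le k(n)+O(1),\qquad
C(\omega_{1:n}|n)\le C(\zeta_{1:k(n)}|n)+O(1).
\end{equation}

Let $\kappa_i$ be the quantity $\kappa$ in the $i$th application of item (i). For $n_i\le n<n_{i+1}$, all the conditions in $\kappa_i$ are computable from $n$, and so is $|u_{i+1}|$. Hence
\[
C(\zeta_{1:k(n)}|n)\le\kappa_i+\mu_0s_{i+1}+O(1).
\]
For large $n$, the loss in item (i) is at most $c\log n+O(1)$. Thus every program $p$ as above satisfies
\begin{align*}
|p|&\ge\kappa_i+\mu_1s_i-(c+2)\log n-O(1)\\
&\ge C(\zeta_{1:k(n)}|n)+\mu_1s_i-\mu_0s_{i+1}-(c+2)\log n-O(1).
\end{align*}
We have $\mu_1s_i-\mu_0s_{i+1}\ge s_i-\mu_0A$. Also $s_i\ge\frac A2\log n$ for large $n$, since $n=O(i\log i)$. By the choice of $A$, for all sufficiently large $n$,
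\begin{equation}\label{eq:lower}
C^t(\omega_{1:n}|n)\ge C(\zeta_{1:k(n)}|n)+(d+3)\log n .
\end{equation}
Programs longer than $2n$ cause no exception, because the right-hand side is eventually below $2n$. The threshold on $n$ does not depend on $\zeta$.

Inequalities (\ref{eq:upper}) and (\ref{eq:lower}) prove the assertion about every $\zeta$. For uniformly random $\zeta$, the probability that $C(\zeta_{1:k(n)}|n)<k(n)-2\log n$ is $O(n^{-2})$. By the Borel--Cantelli lemma, this almost surely happens for only finitely many $n$. The remaining assertion now follows from (\ref{eq:upper}) and (\ref{eq:lower}).
\end{proof}

\section{Conclusions}\label{sec:concl}

The incompressibility of compressible strings found in \cite{DKV} does not require descriptions that take exponential time. With a logarithmic gap, it already occurs between two polynomial time bounds. There it affects a constant fraction of the compressible strings, and all long prefixes of sequences of positive complexity rate. Moreover, for each fixed polynomial time bound, logarithmic depth can be given to any long string by a deterministic polynomial-time computation.

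Several questions remain. Theorem~\ref{main}(i) measures the gain from the plain complexity of $z$, and we do not prove a gain over its time-bounded complexity. Our decoders are deterministic, and the ranking argument does not directly apply to randomized ones. Finally, we do not know whether Theorem~\ref{main}(iii) holds for rates $\frac12\le\alpha<1$.

\end{document}
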